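# The Price of Unions in Positive-Only Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinary PAC learning, passing from a concept class to unions of $k$ of its members multiplies the sample complexity by $O(k\log k)$. We ask what the same operation costs when the learner sees only positive examples, and prove a trichotomy. For every class, the sample complexity of $k$-fold unions is $\Theta(k^r)$ for an *integer* $r$, or lies between $\Omega(2^k)$ and $2^{k(\log^*k)^{O(1)}}$, or is infinite for all $k\ge2$. Two combinatorial dimensions determine the case and the value of $r$. The iterated logarithm is necessary: for every $c$, there is a class whose unions are all learnable but require $2^{\Omega(k(\log^*k)^c)}$ examples.

Proper learning behaves differently. It is possible for infinitely many $k$ only if the growth is at most linear, and the set of $k$ for which it is possible can be any set of positive integers.

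## 1 Introduction

One of the first PAC algorithms learns $k$-CNF formulas without using negative examples [Val84]. It keeps every clause that all the positive examples satisfy. The model in which it works can be stated for any class.

**Definition 1 (Positive-only learning).** A class $\mathcal F$ of subsets of $\mathcal X$ is *learnable from positive-only samples* if there are a possibly randomized learner and a function $m(\varepsilon,\delta)$ with the following property. Let $\mathcal D$ be any distribution and let $\ell\in\mathcal F$ have $\mathcal D(\ell)>0$. Given at least $m(\varepsilon,\delta)$ independent draws from $\mathcal D$ conditioned on $\ell$, the learner returns, with probability at least $1-\delta$, a set $f$ with $\mathcal D(f\triangle\ell)\le\varepsilon$. The learner is *proper* if $f$ always belongs to $\mathcal F$.

Learnability of a single class is now understood. Improper learning is governed by the VC dimension of the class $\mathcal F_\cap$ of finite intersections. Ben-David, Mansouri, Mehrotra and Zampetakis [BMMZ26] recently characterized proper learning through a condition called uniform exterior separability.

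Both criteria concern intersections. Positive data, however, often come from a union. A diagnosis may have several subtypes, each described by a simple concept, and the records need not say which subtype a patient has. The target then lies in
$$\mathcal H^{\cup k}=\{h_1\cup\dots\cup h_k:\ h_1,\dots,h_k\in\mathcal H\}.$$

With labeled examples this costs little, since VC dimension grows by a factor $O(k\log k)$ [BEHW89]. With positive examples alone, simple classes already differ widely. Unions of $k$ lines in the plane need order $k^2$ examples, and unions of $k$ dyadic intervals need exponentially many. Unions of two arbitrary intervals cannot be learned at all. Yet each of these base classes is learnable. This leads to our question:

> *How can the cost of learning $\mathcal H^{\cup k}$ from positive examples depend on $k$, and for which $k$ can the learner be proper?*

**Our contributions.** Let $s_k(\mathcal H)$ be the VC dimension of $(\mathcal H^{\cup k})_\cap$, the class of monotone $k$-CNF formulas over $\mathcal H$. This quantity determines the positive-only sample complexity of $\mathcal H^{\cup k}$.

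1. **A trichotomy (Theorem 4).** For every $\mathcal H$, either $s_k=\Theta(k^r)$ for an integer $r\ge0$, or $2^k\le s_k\le2^{k(\log^*k)^{O(1)}}$, or $s_k=\infty$ for all $k\ge2$. Rates such as $k\log k$, $k^{3/2}$, $2^{\sqrt k}$ and $k!$ never occur. In particular, if unions of two concepts are learnable, then so are unions of any fixed number.

2. **The iterated logarithm is necessary (Theorem 6).** For every $c$, some class has $s_k<\infty$ for all $k$ and $\log s_k=\Omega(k(\log^*k)^c)$.

3. **Proper learning of unions (Theorems 7 and 8).** If $\mathcal H^{\cup k}$ is properly learnable for infinitely many $k$, then $s_k=O(k)$. There is no analogue of the reduction to $k=2$: every set of positive integers is the set of properly learnable $k$ for some class of VC dimension at most $3$.

### 1.1 Related Work

**Positive-only learning.** The study of the model goes back to Natarajan [Nat87]. For the improper characterization and its sample complexity, see [Ger89, Kiv95, Han24]. Our results on proper learning use the characterization in [BMMZ26]. Other recent work treats deterministic proper learners [BMM26], membership queries [HMVZ26] and smooth distributions [LMZ25]. In model theory, a formula with finite $s_1$ is called a semi-equation [CM22]. We know of no earlier classification of the growth of $s_k$.

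**Unions in other learning models.** The bound $O(k\log k)$ for labeled examples is tight [EA07], although this rate is impossible for $s_k$. For identification in the limit, Wright [Wri89, MSW91] used Ramsey's theorem to show that finite elasticity is preserved under unions. That result has no direct PAC analogue, as intervals show.

**Set pairs and covering problems.** Polynomial bounds on $s_k$ are classical in special cases. When the points are $d$-element sets and each concept tests for one element, the inequality of Bollobás [Bol65] gives $s_k\le\binom{k+d}{d}$. A dimension count gives the same bound for hyperplanes in $\mathbb R^d$. Related bounds underlie algorithms for covering problems of bounded dimension [LM05]. Theorem 4 identifies all classes with polynomial growth and gives the exponent of each.

**Ramsey theory with bounded VC dimension.** Our general upper bound builds nested homogeneous sets, in the manner of Erdős and Rado [ER52]. The closest argument we know is due to Fox, Pach and Suk [FPS21]. They use bounded VC dimension at iterated-logarithmic scales to improve multicolor Ramsey bounds from $2^{O(k\log k)}$ to $2^{O(k)}$. Theorem 6 shows that the corresponding purely exponential bound is false in our problem.

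## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\log$ has base two. Put $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$, and let $\log^*n=\min\{j:\tau_j\ge n\}$. Asymptotic statements refer to $k\to\infty$, with constants depending on the class unless stated otherwise. To exclude a trivial case, we assume that $\mathcal H$ contains a concept other than $\mathcal X$.

**Closure.** For $P\subseteq\mathcal X$, let
$$\mathrm{CLOS}_{\mathcal H}(P)=\bigcap\{h\in\mathcal H:P\subseteq h\},$$
where an empty intersection is $\mathcal X$. We omit the subscript when it is $\mathcal H$. Thus $x\notin\mathrm{CLOS}(P)$ means that some concept contains $P$ and omits $x$. A set is *realizable* if some concept contains it.

**Stars.** A finite set $A$ is a *$k$-star* if, for every $x\in A$, there are $k$ concepts that omit $x$ and together cover $A\setminus\{x\}$. Repeated concepts are allowed. Every subset of a $k$-star is a $k$-star. By Proposition 3 below, $s_k=s_k(\mathcal H)$ is the supremum of the sizes of $k$-stars.

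**Known characterizations.** The following two theorems translate our combinatorial results into statements about learning. We follow the measurability conventions of their sources.

**Theorem 1 ([Ger89, Kiv95, Han24]).** *A class $\mathcal F$ is learnable from positive-only samples if and only if $\mathrm{VCdim}(\mathcal F_\cap)<\infty$. For fixed, sufficiently small $\varepsilon$ and $\delta$, the optimal sample size is $\Theta(\mathrm{VCdim}(\mathcal F_\cap))$ up to an additive constant, with constants independent of $\mathcal F$.*

A class $\mathcal F$ satisfies *uniform exterior separability* (UES) if for every $\eta>0$ there is an $M$ with the following property. Every finite nonempty realizable set $S$ is contained in hypotheses $f_1,\dots,f_M\in\mathcal F$ such that each point outside $\mathrm{CLOS}_{\mathcal F}(S)$ lies in at most $\eta M$ of them. The class satisfies *exact exterior separation* (EES) if $\mathrm{CLOS}_{\mathcal F}(S)\in\mathcal F$ for all such $S$. Clearly EES implies UES.

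**Theorem 2 ([BMMZ26]).** *A class is properly learnable from positive-only samples if and only if it has finite VC dimension and satisfies UES.*

## 3 Characterizing Conditions

Two patterns control the behavior of unions. The first says that intersections of concepts can imitate all intervals of a finite linear order.

**Definition 2 (Interval dimension).** Points $x_1,\dots,x_n$ form an *interval sequence* if, for every $i$,
$$x_i\notin\mathrm{CLOS}(\{x_1,\dots,x_{i-1}\})\quad\text{and}\quad x_i\notin\mathrm{CLOS}(\{x_{i+1},\dots,x_n\}).$$
The *interval dimension* $\iota=\iota(\mathcal H)$ is the supremum of the lengths of interval sequences.

The second asks them to imitate only the subtrees of a rooted tree.

**Definition 3 (Tree rank).** An *$(m,r)$-tree* is a family of points $(x_w)_{w\in[m]^r}$ such that
$$x_w\notin\mathrm{CLOS}(\{x_{w'}:w'\text{ extends }u\})$$
whenever $u$ is a nonempty word of length at most $r$ and $w$ does not extend $u$. The *tree rank* $\rho=\rho(\mathcal H)$ is the supremum of the $r\ge0$ for which $(m,r)$-trees exist for every $m$.

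**Proposition 3 (Relations between the conditions).** *For every class $\mathcal H$:*

1. *$s_k$ is the supremum of the sizes of $k$-stars.*
2. *$s_1\le\iota\le s_2$.*
3. *For $m\ge2$ and $r\ge1$, an $(m,r)$-tree is an $r(m-1)$-star with $m^r$ points.*
4. *If $\iota=\infty$, then $\rho=\infty$.*

The proof is in Appendix B.

## 4 Our Results

Our main result says that these two patterns are the only obstructions.

**Theorem 4 (Trichotomy).** *Every class $\mathcal H$ falls into exactly one of the following cases.*

1. *If $\rho<\infty$, then $s_k=\Theta(k^\rho)$.*
2. *If $\rho=\infty$ and $\iota<\infty$, then $\ 2^k\le s_k\le2^{O(k(\log^*k)^{\iota-2})}$.*
3. *If $\iota=\infty$, then $s_k=\infty$ for every $k\ge2$.*

The proof is in Appendix C. The following examples, checked in Appendix B, illustrate the cases.

| Base class | Parameters | Growth of $s_k$ |
|---|---|---|
| Thresholds on $\mathbb R$ | $\rho=0$ | $\Theta(1)$ |
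| Affine hyperplanes in $\mathbb R^d$ | $\rho=d$ | $\Theta(k^d)$ |
| Half-open dyadic intervals | $\rho=\infty$, $\iota=2$ | $2^{\Theta(k)}$ |
| Intervals in $\mathbb R$ | $\iota=\infty$ | infinite for $k\ge2$ |

Combining Theorems 1 and 4 gives a qualitative statement.

**Corollary 5.** *If $\mathcal H^{\cup2}$ is learnable from positive-only samples, then so is $\mathcal H^{\cup k}$ for every $k$.*

**Growth beyond exponential.** The factor $(\log^*k)^{\iota-2}$ might look like a loss in the proof. In fact it cannot be removed, and its exponent cannot be replaced by an absolute constant.

**Theorem 6 (The iterated logarithm is necessary).** *For every integer $c\ge1$, there is a class $\mathcal H$ on a countable domain with $\iota(\mathcal H)<\infty$ and*
$$s_k(\mathcal H)\ge2^{\Omega(k(\log^*k)^c)}.$$
*The class can be chosen to be properly learnable from positive-only samples.*

**Proper learning.** Only the two slowest rates are compatible with proper learning for large $k$.

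**Theorem 7 (Proper learning forces at most linear growth).** *Let $d=\mathrm{VCdim}(\mathcal H)$. If $\rho\ge2$ and $\mathcal H^{\cup k}$ is properly learnable from positive-only samples, then $d<\infty$ and $k\le Cd\log(2d)$ for an absolute constant $C$. Consequently, if $\mathcal H^{\cup k}$ is properly learnable for infinitely many $k$, then $s_k=O(k)$.*

In contrast to Corollary 5, proper learnability at some values of $k$ does not determine it at any other value.

**Theorem 8 (Every pattern occurs).** *For every set $K$ of positive integers, there is a class $\mathcal H$ of VC dimension at most $3$ such that $\mathcal H^{\cup k}$ is properly learnable from positive-only samples if and only if $k\in K$.*

Finally, the gap between UES and EES is what refutes Natarajan's conjecture in [BMMZ26]. Taking unions cannot open this gap if the base class satisfies EES.

**Proposition 9.** *If $\mathcal H$ satisfies EES, then $\mathcal H^{\cup k}$ satisfies UES if and only if it satisfies EES.*

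Theorem 6 is proved in Appendix C, and the last three results in Appendix D.

## 5 Technical Overview

**A first bound.** In a large $k$-star, number the $k$ concepts assigned to each point. Pick a point $y$, which we call a marker. One of its concepts contains a $1/k$ fraction of the other points. A $1/k$ fraction of those cover $y$ using concepts with the same number. Keep these points and repeat. Markers that receive the same number form an interval sequence, which gives $s_k\le2^{O(\iota k\log k)}$.

**From $\log k$ to $\log^*k$.** We remove both factors of $k$ lost per marker. The first loss arises when all useful concepts are small. In that case we select a whole batch of markers, no more than $\iota$ of which lie in any useful concept.

To avoid the second loss, we stop numbering concepts. Instead, we make the surviving points agree about membership in the closures of sets of recent markers. Agreement on the last $W$ markers costs a factor $W^{O(1)}$, so we can afford it once every $(\log W)^2$ markers. We do this at a tower of scales simultaneously.

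At the end, one point $x$ survives, and there are $\Omega(\log|A|)$ markers, where $A$ is the original star. Suppose a concept omitting $x$ contains markers whose successive gaps have nondecreasing scales. Then these markers form an interval sequence. A counting argument shows that such a concept contains only $(\log^*|A|)^{O(1)}$ markers. But $k$ such concepts must cover all of them.

**Why the exponent is an integer.** Fix a constant $m$. For each point of a $k$-star, select the $m$ of its concepts that cover the most. If many points remain uncovered, each selected concept covers many points that the others miss, which gives one level of an $m$-ary tree. If few points remain uncovered for every choice of the point, then Turán's theorem produces an $m$-star that is too large. Each level of the tree therefore costs a factor $O(k)$, matching the lower bound from Proposition 3.

**The lower bound.** In a binary tree of depth $D$, the complement of a leaf is a union of $D$ subtrees. To beat $2^k$, we bundle many of these subtrees into one concept. Unrestricted bundles create long interval sequences. We prevent this by making the *positions* of two subtrees in a bundle encode a later portion of that bundle. Encoding a window of length $V$ takes a window of length exponential in $V$. Hence about $\log^*D$ scales are available, and nesting the construction $c$ times gives bundles of size about $(\log^*D)^c$.

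**Proper learning.** Under UES, a star is shattered after one point is deleted. The VC dimension of $\mathcal H^{\cup k}$ is $O(k\log k)$, so the integrality of the exponent gives Theorem 7. For Theorem 8, an odd cycle provides a class whose $k$-fold unions fail to be intersection-closed for exactly one $k$. We then stack these classes.

## 6 Conclusion and Future Work

The tree rank and the interval dimension determine whether unions have polynomial, nearly exponential or infinite positive-only sample complexity. In the polynomial case they give the rate up to a constant factor.

In the middle case, our bounds identify the form of the worst possible rate, but not the rate of each class. We also do not know the best exponent of $\log^*k$ as a function of $\iota$. The upper bound has exponent $\iota-2$, while for our construction with exponent $c$ we prove only $\iota\le2^{O(c^2)}$. It would also be interesting to characterize the classes with $s_k=2^{O(k)}$.

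## References

- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- [BMM26] S. Ben-David, F. Mansouri, A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737.
- [BMMZ26] S. Ben-David, F. Mansouri, A. Mehrotra, M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309.
- [Bol65] B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 1965.
- [CM22] A. Chernikov, A. Mennen. Semi-equational theories. arXiv:2204.13790.
- [EA07] D. Eisenstat, D. Angluin. The VC dimension of $k$-fold union. *Inform. Process. Lett.*, 2007.
- [ER52] P. Erdős, R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.
- [FPS21] J. Fox, J. Pach, A. Suk. Bounded VC-dimension implies the Schur–Erdős conjecture. *Combinatorica*, 2021.
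- [Ger89] M. Geréb-Graus. *Lower Bounds on Parallel, Distributed and Automata Computations.* PhD thesis, Harvard University, 1989.
- [Han24] S. Hanneke. The star number and eluder dimension: elementary observations about the dimensions of disagreement. *COLT*, 2024.
- [HMVZ26] S. Hanneke, A. Mehrotra, G. Velegkas, M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840.
- [Kiv95] J. Kivinen. Learning reliably and with one-sided error. *Math. Systems Theory*, 1995.
- [LM05] S. Langerman, P. Morin. Covering things with things. *Discrete Comput. Geom.*, 2005.
- [LMZ25] J. H. Lee, A. Mehrotra, M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428.
- [MSW91] T. Motoki, T. Shinohara, K. Wright. The correct definition of finite elasticity: corrigendum to identification of unions. *COLT*, 1991.
- [Nat87] B. K. Natarajan. On learning Boolean functions. *STOC*, 1987.
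- [Val84] L. Valiant. A theory of the learnable. *Commun. ACM*, 1984.
- [Wri89] K. Wright. Identification of unions of languages drawn from an identifiable class. *COLT*, 1989.

## A Additional Preliminaries

We use four standard facts.

- **Sauer–Shelah.** A set system of VC dimension at most $d$ on $M$ elements has at most $(M+1)^d$ members.
- **Turán.** A graph with $n$ vertices and average degree at most $\Delta$ has an independent set of size at least $n/(\Delta+1)$.
- **Erdős–Szekeres.** Every sequence of $n^2+1$ distinct numbers has a monotone subsequence of length $n+1$.
- **Unions** [BEHW89]. If $\mathrm{VCdim}(\mathcal H)=d\ge1$, then $\mathrm{VCdim}(\mathcal H^{\cup k})\le2dk\log(3k)$.

## B Relationships Between Conditions

*Proof of Proposition 3.*

(1) If $A$ is a $k$-star, each set $A\setminus\{x\}$ is the trace on $A$ of a member of $\mathcal H^{\cup k}$. Intersections of these members shatter $A$. Conversely, suppose that $A\setminus\{x\}$ is the trace of an intersection of members of $\mathcal H^{\cup k}$. Then one of those members omits $x$ and contains $A\setminus\{x\}$.

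(2) Every ordering of a $1$-star is an interval sequence. The points of an interval sequence are distinct and form a $2$-star.

(3) Taking $u$ of length $r$ in Definition 3 shows that the points are distinct. Fix $w$, and group the other words by their shortest prefix that is not a prefix of $w$. There are $r(m-1)$ groups. The points of each group lie in a concept omitting $x_w$.

(4) Index an interval sequence of length $m^r$ by $[m]^r$ in lexicographic order. The words extending $u$ are consecutive, so they all precede or all follow any other word. The sequence is therefore an $(m,r)$-tree. ∎

**The examples in Section 4.** Thresholds are nested, so they admit no $(2,1)$-tree.

For hyperplanes, the closure is the affine hull, and the grid $[m]^d$ is an $(m,d)$-tree. A branch of a $(2,d+1)$-tree would give a strictly decreasing chain of $d+1$ nonempty proper flats of $\mathbb R^d$, which is impossible.

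Dyadic intervals admit $(2^a,r)$-trees for all $a$ and $r$. Any two dyadic intervals are nested or disjoint, which excludes an interval sequence of length three. For arbitrary intervals, every increasing sequence is an interval sequence.

## C Proof of Main Results

### C.1 The General Upper Bound

**Proposition 10.** *If $\iota\le1$, then $s_k\le1$ for all $k$. If $2\le\iota<\infty$, then for all $k\ge1$,*
$$\log s_k\le C_\iota\,k\,(1+\log^*k)^{\iota-2},$$
*where $C_\iota$ depends only on $\iota$.*

Any two points of a $k$-star form an interval sequence, which proves the first assertion. For the rest of this subsection, assume $2\le\iota<\infty$. We need three lemmas.

Call two points *$Z$-equivalent* if, for every $P\subseteq Z$, both or neither belong to $\mathrm{CLOS}(P)$.

**Lemma 11.** *If $W\ge2$ is an integer and $|Z|<W$, there are at most $W^{2\iota^2}$ classes of $Z$-equivalent points.*

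*Proof.* A minimal subset of $P$ with the same closure as $P$ is a $1$-star, so it has at most $\iota$ points. Hence the subsets of $Z$ have at most $(|Z|+1)^\iota\le W^\iota$ distinct closures.

Associate with each point the collection of these closures that contain it. Suppose the resulting set system shatters closures $F_1,\dots,F_n$. Then there are points $x_i$ with $x_i\in F_j$ if and only if $i\ne j$. Some concept contains $F_i$ and omits $x_i$, so these points form a $1$-star, and $n\le\iota$. By Sauer–Shelah, there are at most $(W^\iota+1)^\iota\le W^{2\iota^2}$ classes. ∎

**Lemma 12.** *Let $S$ be a $k$-star with $|S|\ge2$. There are nonempty sets $Y,S'\subseteq S$ such that:*

*(a) $Y\cap\mathrm{CLOS}(S')=\varnothing$;*

*(b) $|S'|\ge16^{-|Y|}|S|$;*

*(c) every concept that does not contain $S$ contains at most $\iota$ points of $Y$.*

*Proof.* Let $S'$ be a largest set of the form $h\cap S$ with $h\in\mathcal H$ and $S\not\subseteq h$. Since $S$ is a star with at least two points, every point of $S$ lies in such a concept. Thus $p=|S'|/|S|$ lies in $(0,1)$. Also $\mathrm{CLOS}(S')\cap S=S'$. If $p\ge1/16$, let $Y$ consist of any one point of $S\setminus S'$.

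Otherwise put $q=\lfloor\log_4(1/p)\rfloor$, so that $16^{-q}\le p\le4^{-q}$. Draw $y_1,\dots,y_q$ independently and uniformly from $S$. Consider the following bad events, for $i\in[q]$ and $I\subseteq[q]\setminus\{i\}$:

- $y_i\in S'$;
- $\mathrm{CLOS}(\{y_j:j\in I\})$ contains $y_i$ but does not contain $S$.

A closure that does not contain $S$ lies in a concept that does not contain $S$. So each bad event has probability at most $p$. Since $q(1+2^{q-1})p<1$, some outcome avoids them all. Fix such an outcome and put $Y=\{y_1,\dots,y_q\}$.

The closure of a single point of $S$ does not contain $S$, so the $y_i$ are distinct. This gives (a) and (b). If $h$ does not contain $S$, then neither does the closure of any subset of $h\cap Y$. Therefore each point of $h\cap Y$ lies outside the closure of the others. Thus $h\cap Y$ is a $1$-star, which gives (c). ∎

Put $W_j=\tau_j^2$. Then $W_0=1$, and $W_j$ divides $W_{j+1}$. A *$j$-block* is a set of the form $\{aW_j,\dots,(a+1)W_j-1\}$ with $a$ a nonnegative integer. The *scale* of two distinct nonnegative integers is the unique $j$ for which they lie in the same $(j+1)$-block but in different $j$-blocks. An increasing sequence is *spreading* if the scales of its consecutive pairs are nondecreasing.

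**Lemma 13.** *Let $m\ge1$. If a subset of a $J$-block contains no spreading sequence of length $m+1$, its size is at most $\binom{J+m-1}{m-1}\le(J+1)^{m-1}$.*

*Proof.* We use induction on $J$. The case $J=0$ is clear. For $J\ge1$, list from right to left the $(J-1)$-blocks that meet the set.

A spreading sequence in the $i$-th block can be extended by one element from each of the $i-1$ blocks to its right. Indeed, the new pairs have scale $J-1$, and the old pairs have smaller scales. Thus $i\le m$, and spreading sequences in the $i$-th block have length at most $m-i+1$. By induction, the set has size at most
$$\sum_{a=0}^{m-1}\binom{J-1+a}{a}=\binom{J+m-1}{m-1}.\qquad∎$$

*Proof of Proposition 10.* Let $A$ be a $k$-star with $|A|\ge2$.

**Step 1 (Choosing markers).** Set $S_1=A$ and $t_1=0$. As long as $|S_i|\ge2$, perform the following round.

1. Apply Lemma 12 to $S_i$, obtaining a batch of markers $Y_i$ and a set $S_i'$.
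2. Put $t_{i+1}=t_i+|Y_i|$, and let $j$ be the scale of $t_i$ and $t_{i+1}$.
3. Let $Z_{i+1}$ be the union of the batches $Y_a$, $a\le i$, for which $t_a$ lies in the same $(j+1)$-block as $t_{i+1}$.
4. Let $S_{i+1}$ be a largest set of $Z_{i+1}$-equivalent points in $S_i'$.

The sets $S_i$ are nonempty and strictly decreasing. So the process ends with $S_{n+1}=\{x\}$ for some $n\ge1$. The batches are pairwise disjoint and omit $x$. Let $T=t_{n+1}$ be the total number of markers.

**Step 2 (There are many markers).** Consider a round of scale $j$, and let $a$ be the first index contributing to $Z_{i+1}$. Then $|Z_{i+1}|=t_{i+1}-t_a<W_{j+1}$. By Lemma 11,
$$\log\frac{|S_i'|}{|S_{i+1}|}\le2\iota^2\log W_{j+1}=4\iota^2\tau_j.$$
In such a round, the interval $(t_i,t_{i+1}]$ contains a multiple of $W_j$. Hence there are at most $T/W_j$ rounds of scale $j$. Using Lemma 12(b) and $\tau_j\ge2^j$, we obtain
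$$\log|A|\le4T+4\iota^2T\sum_{j\ge0}\frac1{\tau_j}\le9\iota^2T.\tag{1}$$

**Step 3 (Spreading markers form an interval sequence).** Let $h$ be a concept omitting $x$. Suppose that $t_{a_1}<\dots<t_{a_m}$ is spreading and that $y_b\in h\cap Y_{a_b}$ for each $b$. We claim that $y_1,\dots,y_m,x$ is an interval sequence.

All points after $y_b$ lie in $S'_{a_b}$. By Lemma 12(a), $y_b$ is outside their closure. In particular, $y_1\notin\mathrm{CLOS}(\varnothing)$. The concept $h$ shows that $x$ is outside both $\mathrm{CLOS}(\varnothing)$ and $\mathrm{CLOS}(\{y_1,\dots,y_m\})$.

It remains to show that $y_b\notin\mathrm{CLOS}(\{y_1,\dots,y_{b-1}\})$ for $b\ge2$. Let $j$ be the scale of $t_{a_{b-1}}$ and $t_{a_b}$. Because the sequence is spreading, $t_{a_1},\dots,t_{a_b}$ all lie in one $(j+1)$-block.

Let $i$ be the first index for which $t_i$ lies in the $j$-block of $t_{a_b}$. Then $a_{b-1}<i\le a_b$, and the pair $t_{i-1},t_i$ has scale $j$. Consequently $y_1,\dots,y_{b-1}\in Z_i$. Both $y_b$ and $x$ belong to $S_i$, so they are $Z_i$-equivalent. Since $x$ is outside $\mathrm{CLOS}(\{y_1,\dots,y_{b-1}\})$, so is $y_b$. This proves the claim, and hence $m\le\iota-1$.

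**Step 4 (Counting).** The numbers $t_1,\dots,t_n$ lie in one $J$-block, where $J=\log^*T$. By Step 3 and Lemma 13, a concept omitting $x$ meets at most $(J+1)^{\iota-2}$ batches. Since $x$ lies in every $S_i$, Lemma 12(c) shows that the concept contains at most $\iota$ markers from each batch.

As $A$ is a $k$-star, $k$ such concepts cover all the markers. Therefore
$$T\le k\,\iota\,(1+\log^*T)^{\iota-2}.\tag{2}$$
The last factor is $O_\iota(\sqrt T)$. So $T=O_\iota(k^2)$, and $\log^*T\le\log^*k+O_\iota(1)$. Substituting this into (2) and applying (1) completes the proof. ∎

### C.2 Proof of Theorem 4

The polynomial case rests on the following lemma.

**Lemma 14.** *Let $k\ge m\ge2$, and suppose that $s_m<\infty$. For every $r\ge1$, each $k$-star with at least*
$$L_r=m\,(2ks_m)^{r-1}$$
*points contains an $(m,r)$-tree.*

*Proof.* Any $m$ points of a $k$-star form an $(m,1)$-tree. Assume the statement for $r$, and let $A$ be a $k$-star with $|A|\ge2ks_mL_r$.

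For each $x\in A$, fix $k$ concepts that omit $x$ and cover $A\setminus\{x\}$. Select $m$ of them whose union contains as many points of $A$ as possible. Let $U_x$ be the part of $A\setminus\{x\}$ that the selected concepts leave uncovered.

Suppose that $|U_x|<kL_r$ for every $x$. Join each $x$ to all points of $U_x$. The resulting graph on $A$ has average degree at most $2kL_r-2$. It therefore has an independent set of size at least $|A|/(2kL_r-1)>s_m$. Every independent set is an $m$-star, so this is impossible.

Hence $|U_x|\ge kL_r$ for some $x$. One of the unselected concepts of $x$, say $h$, contains at least $L_r$ points of $U_x$. Let $h_1,\dots,h_m$ be the selected concepts, and put
$$A_i=(A\cap h_i)\setminus\bigcup_{j\ne i}h_j.$$
Then $|A_i|\ge L_r$, since otherwise replacing $h_i$ by $h$ would cover more of $A$.

By induction, each $A_i$ contains an $(m,r)$-tree. Prefix the words indexing that tree by the letter $i$. The concept $h_i$ contains $A_i$ and is disjoint from every other $A_j$. So the $m$ trees together form an $(m,r+1)$-tree. ∎

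*Proof of Theorem 4.* By Proposition 3(4), the three cases are exhaustive and mutually exclusive.

**Case 1.** Here $\iota<\infty$, so every $s_m$ is finite by Proposition 10. Choose $m\ge2$ for which there is no $(m,\rho+1)$-tree. Lemma 14 gives
$$s_k<m\,(2s_m)^\rho\,k^\rho\qquad\text{for all }k\ge m.$$
If $k\ge\rho\ge1$, a $(\lfloor k/\rho\rfloor+1,\rho)$-tree is a $k$-star, so $s_k\ge(k/\rho)^\rho$. If $\rho=0$, then $s_k\ge1$ because some concept omits a point.

**Case 2.** A $(2,k)$-tree is a $k$-star with $2^k$ points. In particular, $\iota\ge s_1\ge2$. Proposition 10 gives the upper bound.

**Case 3.** For $k\ge2$ we have $s_k\ge s_2\ge\iota=\infty$. ∎

### C.3 Proof of Theorem 6

Fix $c\ge1$. We first construct a class $\mathcal H_J$ for each $J\ge1$. Its domain is the set of infinite binary sequences with finitely many ones. We call the coordinates $0,1,2,\dots$ *levels*, and write
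$$T_l(x)=\{y:\ y\text{ first differs from }x\text{ at level }l\}.$$

**Segments and descriptions.** Put $\theta=4^{-J}$ and $V_0=1$. For $1\le j\le J$, define
$$Q_j=4^{V_{j-1}},\qquad\lambda_j=4^{V_{j-1}+J+1},\qquad g_j=\lambda_j^2,\qquad n_j=\lambda_j^3,\qquad V_j=n_jV_{j-1}.$$
A *$j$-segment* is a set of levels $\{aV_j,\dots,(a+1)V_j-1\}$ with $a$ a nonnegative integer. For $j\ge1$, it consists of $n_j$ consecutive $(j-1)$-segments. We call these its *children* and number them from left to right.

Suppose a set $R$ of levels lies in a $(j-1)$-segment $E$. The *description* of $(R,x)$ in $E$ records $R$ and the restriction of $x$ to $E$, both in coordinates relative to the start of $E$. Descriptions belong to a fixed set of size $Q_j$.

For each $j$, fix a coloring $\chi_j$ of the pairs $a<b$ in $[n_j]$ by these $Q_j$ descriptions, with the following property:

> (∗) If $I,I'\subseteq[n_j]$ have size $g_j$ and $\max I<\min I'$, then every color occurs on $I\times I'$.

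Such a coloring exists. Dropping subscripts, a uniformly random coloring fails with probability at most
$$n^{2g}Qe^{-g^2/Q}\le\exp(3g\ln n-g^2/Q).$$
This is less than $1$, because $Q\le\lambda/16$ gives $3Q\ln n\le\lambda\ln\lambda<g$.

**Bundles.** For a sequence $x$, we define *$(j,e)$-bundles for $x$* recursively, for $0\le j\le J$ and $e\ge0$.

- If $j=0$ or $e=0$, a bundle is any single level.
- Otherwise, a bundle is a set $L\cup R$, where $L$ is a $(j-1,e-1)$-bundle for $x$ and $R$ is a $(j-1,e)$-bundle for $x$. They must lie in children $a<b$, respectively, of one $j$-segment. Moreover, $\chi_j(a,b)$ must equal the description of $(R,x)$ in child $b$.

We call each pair $(L,R)$ in this recursive decomposition a *split*. By Pascal's rule, a $(j,e)$-bundle has $\sum_{i\le e}\binom ji$ levels. Let
$$\sigma=\sum_{i\le c}\binom Ji\le2^J$$
be the size of a $(J,c)$-bundle. The class $\mathcal H_J$ consists of all sets
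$$h_{x,B}=\bigcup_{l\in B}T_l(x),$$
where $B$ is either a single level or a $(J,c)$-bundle for $x$.

**Lemma 15.** *If $D$ is a positive multiple of $V_J$ and $2D/\sigma\le k$, then $s_k(\mathcal H_J)\ge2^D$.*

*Proof.* Fix $x$. We first show by induction on $j$ that every subset $U$ of a $j$-segment with $|U|>j\theta V_j$ contains a $(j,e)$-bundle for $x$, for every $e$. If $j=0$ or $e=0$, it suffices that $U$ is nonempty.

Otherwise, call a child *rich* if it contains more than $(j-1)\theta V_{j-1}$ levels of $U$. The number of rich children exceeds $\theta n_j=4Q_jg_j$. By induction, each rich child contains both a $(j-1,e-1)$-bundle and a $(j-1,e)$-bundle inside $U$.

Let $I$ consist of the first $g_j$ rich children. In each of the next $Q_jg_j$ rich children $b$, choose a $(j-1,e)$-bundle $R_b\subseteq U$. For some set $I'$ of $g_j$ of these children, the pairs $(R_b,x)$ have the same description. By (∗), this description equals $\chi_j(a,b)$ for some $a\in I$ and $b\in I'$. Joining $R_b$ to a $(j-1,e-1)$-bundle from $U$ in child $a$ completes the induction.

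Now greedily remove disjoint $(J,c)$-bundles for $x$ from a $J$-segment. At most $V_J/\sigma$ bundles are removed, and at most $J\theta V_J\le V_J/\sigma$ levels remain. So the first $D$ levels can be partitioned into at most $2D/\sigma$ bundles and single levels. The corresponding concepts $h_{x,B}$ omit $x$ and cover every sequence that differs from $x$ in the first $D$ levels. The $2^D$ sequences supported on those levels therefore form a $k$-star. ∎

**Lemma 16.** *For every $J$, we have $\iota(\mathcal H_J)<2^{(2c+3)^2}$.*

*Proof.* Call $y_1,\dots,y_m$ a *caterpillar* if there are levels $l_1<\dots<l_{m-1}$ such that $y_a$ first differs from $y_b$ at level $l_a$ whenever $a<b$. Subsequences of caterpillars are caterpillars.

Any $n$ distinct sequences contain a caterpillar of length at least $1+\log n$. To find one, split the sequences at the first level where they disagree, take one from the smaller side, and continue in the larger side.

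Suppose there is an interval sequence of length $2^{(2c+3)^2}$. By Erdős–Szekeres, it contains a caterpillar of length $m=2c+4$ whose order agrees with the order of the sequence or with its reverse. In either case, for each $b$ there is a concept $h_{z_b,B_b}$ that contains $y_1,\dots,y_{b-1}$ and omits $y_b$.

**Step 1 (The concepts follow the caterpillar).** For $b\ge3$,
$$z_b\text{ agrees with }y_b\text{ at all levels before }l_{b-1},\qquad\text{and}\qquad l_1,\dots,l_{b-2}\in B_b.\tag{3}$$
Indeed, suppose $z_b$ first differed from $y_b$ at a level $l<l_{b-1}$. Then $y_{b-1}$ and $y_b$ would both lie in $T_l(z_b)$, and the concept would contain both or neither. This proves the first assertion. It follows that $y_a\in T_{l_a}(z_b)$ for $a\le b-2$, which proves the second.

**Step 2 (Finding a split).** Mark the $2c+2$ levels $l_1,\dots,l_{m-2}$. By (3), they belong to $B_m$, which must therefore be a $(J,c)$-bundle. We claim that some split $(L,R)$ of $B_m$ has at least one marked level in $L$ and at least three in $R$.

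Suppose not. Then, by induction, each $(j,e)$-bundle in the decomposition has at most $2e+1$ marked levels. A single level has at most one. If the left part of a split has none, the bound follows from the right part. Otherwise, the two parts have at most $2e-1$ and $2$ marked levels, respectively. This contradicts the presence of $2c+2$ marked levels in $B_m$.

Choose such a split, and indices $a<b<b'<p\le m-2$ with $l_a\in L$ and $l_b,l_{b'},l_p\in R$.

**Step 3 (Decoding).** Since $b\le p-2$, statement (3) gives $l_a,l_b\in B_p$. So $B_p$ is a bundle, and it has a split $(L',R')$ with $l_a\in L'$ and $l_b\in R'$.

There is a unique $j$ for which $l_a$ and $l_b$ lie in different children of one $j$-segment. Thus the splits $(L,R)$ and $(L',R')$ use the same two children, and hence the same value of $\chi_j$. Let $E$ be the child containing $l_b$. Equality of the descriptions says that $R'=R$, and that $z_p$ and $z_m$ agree on $E$.

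By (3), $z_p$ and $z_m$ also agree with $y_m$ at all levels up to $l_b$. They therefore agree with each other at every level up to the end of $E$. Since $l_p\in R=R'\subseteq E\cap B_p$, we obtain
$$y_p\in T_{l_p}(z_m)=T_{l_p}(z_p)\subseteq h_{z_p,B_p}.$$
This contradicts the choice of $h_{z_p,B_p}$. ∎

*Proof of Theorem 6.* Put the classes $\mathcal H_J$ on disjoint domains, and let $\mathcal H=\bigcup_J\mathcal H_J$. In an interval sequence of length $n\ge3$, the first $n-1$ points lie in one concept, and so do the last $n-1$. The sequence therefore lies in a single domain and is an interval sequence for the corresponding $\mathcal H_J$. By Lemma 16, $\iota(\mathcal H)<\infty$.

To bound $V_J$, put $v_j=V_j+J+1$. Then $3\le v_0=J+2\le\tau_{2J}$, and
$$v_j\le v_{j-1}64^{v_{j-1}}\le2^{7v_{j-1}}\le2^{2^{2^{v_{j-1}}}}.$$
Hence $V_J\le\tau_{5J}$.

For large $k$, take $J=\lfloor(\log^*k-1)/5\rfloor$. Then $V_J<k$ and $\sigma\ge4$. Let $D$ be the largest multiple of $V_J$ not exceeding $k\sigma/2$. Lemma 15 gives
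$$\log s_k(\mathcal H)\ge D\ge\frac{k\sigma}4\ge\frac k4\binom Jc=\Omega\big(k(\log^*k)^c\big).$$

Finally, replace $\mathcal H$ by the class of all intersections of its members. The closure operator is unchanged, and therefore so are $\iota$ and every $s_k$. The new class satisfies EES and has VC dimension at most $s_1\le\iota$. By Theorem 2, it is properly learnable. ∎

## D Proof of the Results on Proper Learning

### D.1 Proof of Theorem 7

Suppose $\mathcal H^{\cup k}$ is properly learnable. By Theorem 2, it satisfies UES and has finite VC dimension. Since it contains $\mathcal H$, we have $d<\infty$.

Let $A$ be a $k$-star with $|A|\ge2$, and let $S$ be a nonempty proper subset of $A$. Then $S$ is realizable in $\mathcal H^{\cup k}$, and its closure in that class is disjoint from $A\setminus S$. Apply UES with $\eta<1/|A|$. On average, a member of the resulting list contains fewer than one point of $A\setminus S$. So some member has trace exactly $S$ on $A$.

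Thus all nonempty proper subsets of $A$ are traces. It follows that $A\setminus\{x\}$ is shattered for any $x\in A$, with $S=\{x\}$ supplying the empty trace. If $\rho\ge2$ and $k\ge2$, we may take $A$ to be a $(\lfloor k/2\rfloor+1,2)$-tree. This gives
$$\frac{k^2}4\le1+\mathrm{VCdim}(\mathcal H^{\cup k})\le1+2dk\log(3k).$$
Hence $k\le Cd\log(2d)$. Proper learnability for infinitely many $k$ therefore forces $\rho\le1$, and Theorem 4 gives $s_k=O(k)$. ∎

### D.2 Proof of Theorem 8

For $j\ge2$, let $C_j$ be a cycle on $2j-1$ vertices, and fix two adjacent vertices $v,w$. For $j=1$, let $C_1$ be a single vertex $v=w$. We identify $C_j$ with its vertex set. Add three new points $u,a,b$, and call the resulting domain $X_j$.

Let $\mathcal G_j$ consist of all subsets of the edges of $C_j$, of $\{u,v,a\}$ and of $\{u,w,b\}$, except for the *forbidden pairs* $\{u,v\}$ and $\{u,w\}$. Put $P_j=C_j\cup\{u\}$.

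**Lemma 17.** *The class $\mathcal G_j^{\cup j}$ contains $P_j\cup\{a\}$ and $P_j\cup\{b\}$, but not $P_j$. For every $k\ne j$, the class $\mathcal G_j^{\cup k}$ is closed under pairwise intersections.*

*Proof.* Deleting $v$ or $w$ from $C_j$ leaves a set covered exactly by $j-1$ edges. Adding $\{u,v,a\}$ or $\{u,w,b\}$ gives the two stated members. On the other hand, the only member of $\mathcal G_j$ that contains $u$ and lies inside $P_j$ is $\{u\}$. Covering $C_j$ takes $j$ further members, so $P_j\notin\mathcal G_j^{\cup j}$.

If $j=1$ and $k\ge2$, every subset of $X_1$ is the union of its parts in $\{u,a\}$ and $\{v,b\}$, and the last assertion follows.

Now let $j\ge2$. Suppose that $F,F'\in\mathcal G_j^{\cup k}$ but $I=F\cap F'\notin\mathcal G_j^{\cup k}$. We show that $k=j$.

Write each of $F$ and $F'$ as a union of $k$ members, and intersect those members with $I$. Each of the two resulting covers of $I$ must contain a forbidden pair. The pair $\{u,v\}$ can arise only from $\{u,v,a\}$, and only if $a\notin I$. So it cannot arise in both covers. The same holds for $\{u,w\}$ and $b$. Thus one original cover uses $\{u,v,a\}$ and the other uses $\{u,w,b\}$. Moreover, $I=Z\cup\{u\}$ for some $Z\subseteq C_j$ containing $v$ and $w$.

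For $Z'\subseteq C_j$, let $\kappa(Z')$ be the least number of edges and single vertices whose union is $Z'$. The remaining $k-1$ members of each cover give the first two inequalities below. The third holds because $I\notin\mathcal G_j^{\cup k}$:
$$\kappa(Z\setminus\{v\})\le k-1,\qquad\kappa(Z\setminus\{w\})\le k-1,\qquad\kappa(Z)\ge k.$$

If $Z\ne C_j$, then $Z$ induces a disjoint union of paths, and a path with $n$ vertices contributes $\lceil n/2\rceil$ to $\kappa$. Deleting a vertex lowers this quantity only if an even number of vertices remain on each side of it in its path. This cannot hold for both of the adjacent vertices $v$ and $w$. Hence $Z=C_j$. The inequalities now read $j-1\le k-1$ and $j\ge k$, so $k=j$. ∎

*Proof of Theorem 8.* If $K$ contains every positive integer, take $\mathcal H=\{\varnothing,\{0\}\}$. Otherwise, take disjoint domains $X_j$ for the positive integers $j\notin K$. Write $X_{<j}$ for the union of those with smaller index, and define
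$$\mathcal H=\{X_{<j}\cup g:\ j\notin K,\ g\in\mathcal G_j\}.$$
In any union of these concepts, the largest index absorbs all smaller ones. Therefore
$$\mathcal H^{\cup k}=\{X_{<j}\cup g:\ j\notin K,\ g\in\mathcal G_j^{\cup k}\}.$$

A concept meeting $X_j$ contains all earlier domains, so a shattered set lies in a single $X_j$. The traces of $\mathcal H$ on $X_j$ are members of $\mathcal G_j$ or $X_j$ itself. Since $\mathcal G_j$ has only two members of size three and none larger, no four points are shattered. Thus $\mathrm{VCdim}(\mathcal H)\le3$, and every $\mathcal H^{\cup k}$ has finite VC dimension.

Suppose $k\in K$, and consider any nonempty subfamily of $\mathcal H^{\cup k}$. Let $j$ be the least index that occurs in it. Members with larger index contain $X_{<j}\cup X_j$, so they do not affect the intersection. Since $j\ne k$ and $X_j$ is finite, Lemma 17 shows that the intersection belongs to $\mathcal H^{\cup k}$. So EES holds, and the class is properly learnable by Theorem 2.

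Suppose $k\notin K$. By Lemma 17, the points $a,b\in X_k$ lie outside the closure of $P_k$ in $\mathcal H^{\cup k}$. However, every member containing $P_k$ contains at least one of them. Hence UES fails for $\eta<1/2$, and the class is not properly learnable. ∎

### D.3 Proof of Proposition 9

Only one direction needs proof. Assume that $\mathcal H^{\cup k}$ satisfies UES, and let $S$ be finite, nonempty and realizable in $\mathcal H^{\cup k}$. Consider the sets
$$\mathrm{CLOS}_{\mathcal H}(S_1)\cup\dots\cup\mathrm{CLOS}_{\mathcal H}(S_t),$$
where $S_1,\dots,S_t$ is a partition of $S$ into at most $k$ nonempty sets realizable in $\mathcal H$. There are finitely many such sets, say $F_1,\dots,F_N$. By EES for $\mathcal H$, they belong to $\mathcal H^{\cup k}$. Every member of $\mathcal H^{\cup k}$ containing $S$ contains one of them.

If no $F_i$ equals the closure of $S$ in $\mathcal H^{\cup k}$, choose a point outside that closure from each $F_i$. Every member containing $S$ then contains one of these at most $N$ points. This contradicts UES for $\eta<1/N$. So the closure is one of the $F_i$, and EES holds. ∎
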